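# A Short Regret Analysis for Stochastic Sleeping Experts with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the logarithmic regret bound of Cortes, DeSalvo, Gentile, Mohri and Yang (2019) for AUER-N, an algorithm for sleeping experts with feedback graphs. As in their theorem, losses are bounded and i.i.d. with distinct means, awake sets are independent of the losses, and each graph is fixed before the current losses are drawn. The proof retains the leading constant and the ratio of plays to observations. It uses only Hoeffding's inequality and the estimate $\sum_{n\le N}n^{-1/2}\le 2\sqrt N$. When awake sets and losses are jointly i.i.d., with one graph per awake set, the same argument gives a clique-cover bound for their algorithm UCB-SLG. This second bound omits the awake-set probabilities that weight the published one, and we show by an example that the weighted inequality is false.

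## 1. Introduction

In online learning with sleeping experts, the learner must choose from a set of experts that changes over time. A feedback graph specifies which losses each choice reveals. Kleinberg et al. (2008) analyzed the algorithm AUER for stochastic sleeping bandits, and Caron et al. (2012) analyzed confidence-bound algorithms with graph feedback. Cortes et al. (2019) combined the two models. Their Theorem 1, our main subject, bounds the regret of AUER-N when awake sets and losses are independent.

Their proof, the only one of this theorem that we know, extends that of Kleinberg et al. For each pair $i<j$, it counts the plays of expert $j$ made while one of the $i$ best experts is awake. It expresses the regret through these counts by summation by parts, and splits each count at its own random threshold. It then bounds the resulting double sum by a weighted inequality on gaps, which is proved separately through an integral representation.

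We dispense with all of these steps. Set aside the first play of an expert and the rare rounds in which a confidence bound fails. The $n$th remaining play that incurs regret then costs at most $\sqrt{b/n}$, for a suitable $b$. It also costs at least the gap $\delta$ to the next better expert. So there are at most $b/\delta^2$ such plays, with total cost at most $2b/\delta$. This reasoning applies to each sample path, so $b$ can contain the random ratio of plays to observations without any additional argument.

The tools are not new. Lemma 1 below is the usual optimism argument of Auer et al. (2002). Summing confidence radii up to a cutoff set by the smallest gap is a device from combinatorial semi-bandits; see in particular Wang and Chen (2017), the closest earlier work in technique. Our contribution is to show that its pathwise form replaces the entire pairwise analysis of AUER-N, with no loss in the bound. Among other approaches, Kveton et al. (2014) handle a similar problem for matroid bandits with a separate lemma on ordered gaps, and Slivkins (2014) deduces a sleeping-bandit bound from his analysis of contextual zooming. Lykouris et al. (2020) use a layering argument for feedback graphs without sleeping experts. These works do not give the theorem considered here.

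Section 2 fixes notation, and Section 3 contains the complete proof for AUER-N. Sections 4 and 5 treat Theorem 3 of Cortes et al., on UCB-SLG: we prove a corrected version and show why a correction is needed. We do not revisit their lower bound or their abstention algorithm.

## 2. Preliminaries

There are $K$ experts $\xi_1,\dots,\xi_K$, a loss $L$ with values in $[0,1]$, and i.i.d. samples $z_1,z_2,\dots$. Write $\mu_j=\mathbb E[L(\xi_j,z_1)]$ and $\Delta_{i,j}=\mu_j-\mu_i$.

In round $t$, the learner receives a nonempty awake set $A^t\subseteq[K]$ and plays some $I_t\in A^t$. It observes $L(\xi_j,z_t)$ for every out-neighbor $j$ of $I_t$ in a directed graph $G^t$. These out-neighbors always include $I_t$.

**Assumption 1.** The sequence of awake sets, together with any auxiliary randomness, is independent of $(z_t)_{t\ge1}$. The graph $G^t$ and the tie-breaking in round $t$ are functions of the awake sets, the auxiliary randomness and $z_1,\dots,z_{t-1}$.

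This covers i.i.d. awake sets independent of the losses, as well as arbitrary awake sets fixed in advance.

Let $T_j(t)$ and $Q_j(t)$ be the numbers of plays and observations of expert $j$ in the first $t$ rounds. Let $\widehat\mu_j(t)$ be the average of its observed losses. AUER-N plays

$$
I_t\in\operatorname*{argmin}_{j\in A^t}\big\{\widehat\mu_j(t-1)-S_j(t-1)\big\},
\qquad
S_j(t-1)=\sqrt{\frac{5\log t}{Q_j(t-1)}} .
$$

For an expert not yet observed, we set $\widehat\mu_j=0$ and $S_j=+\infty$.

Fix a comparator $\sigma$ that assigns an expert $\sigma(A)\in A$ to each awake set. Since $(A^t,I_t)$ is independent of $z_t$, the regret against $\sigma$ is

$$
\mathbb E\Big[\sum_{t=1}^T \big(L(\xi_{I_t},z_t)-L(\xi_{\sigma(A^t)},z_t)\big)\Big]
=\mathbb E\Big[\sum_{t=1}^T r_t\Big],
\qquad r_t=\mu_{I_t}-\mu_{\sigma(A^t)} .
$$

The *sleeping regret* $R_T^{\mathrm{SLEEP}}$ is this quantity when $\sigma(A)$ has the smallest mean in $A$.

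We use Hoeffding's (1963) inequality in the following form. If $\bar X$ is the average of $n$ i.i.d. variables in $[0,1]$ with mean $\mu$, and $\varepsilon\ge0$, then each of the events $\bar X>\mu+\varepsilon$ and $\bar X<\mu-\varepsilon$ has probability at most $e^{-2n\varepsilon^2}$.

## 3. AUER-N

This section establishes the guarantee of Cortes et al. (2019, Theorem 1).

**Theorem 1.** *Suppose that Assumption 1 holds and that $\mu_1<\dots<\mu_K$. Let $\rho_j=\max_{t\in[T]}T_j(t)/Q_j(t)$, with $0/0=0$. Then*

$$
R_T^{\mathrm{SLEEP}}(\text{AUER-N})\le
\sum_{j=2}^K\frac{40\log T}{\Delta_{j-1,j}}\,\mathbb E[\rho_j]+2\sum_{j=2}^K\Delta_{1,j}.
$$

Call round $t$ *exceptional* if $r_t>2S_{I_t}(t-1)$. We first check that such rounds are rare.

**Lemma 1.** *Under Assumption 1, for any means and any fixed comparator $\sigma$, the expected number of exceptional rounds $t\le T$ in which a given expert $j$ is played is at most $1$.*

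**Proof.** Condition on the awake sets and the auxiliary randomness. The successive observed losses of any fixed expert are i.i.d., with the law of that expert's loss. Indeed, the event that its $n$th observation occurs in round $s$, and its earlier observed values, are determined by $z_1,\dots,z_{s-1}$, so they are independent of $z_s$. (To make the sequence infinite, regard every expert as observed in all rounds after $T$.)

Fix $t$, let $i=\sigma(A^t)$, and omit the argument $t-1$. Neither of the events

$$
\widehat\mu_j+S_j<\mu_j,\qquad\qquad \widehat\mu_i-S_i>\mu_i
$$

can hold for an unobserved expert. By Hoeffding's inequality and a union bound over the sample sizes $1,\dots,t-1$, each has probability at most $(t-1)t^{-10}$. If neither holds and $I_t=j$, then

$$
\mu_j-2S_j\le\widehat\mu_j-S_j\le\widehat\mu_i-S_i\le\mu_i ,
$$

so the round is not exceptional. The expected number in question is therefore at most $2\sum_{t\ge2}t^{-9}<1$. ∎

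**Proof. [Theorem 1]** Playing expert $1$ incurs no regret. Fix $j\ge2$. A play of $j$ has either $r_t=0$ or $\Delta_{j-1,j}\le r_t\le\Delta_{1,j}$. Set aside the first play of $j$ and its exceptional plays. By Lemma 1, they cost at most $2\Delta_{1,j}$ in expectation.

Let $t_1<\dots<t_N$ be the remaining plays of $j$ with $r_t>0$. The first play and $t_1,\dots,t_{n-1}$ all precede $t_n$, so

$$
n\le T_j(t_n-1)\le\rho_j\,Q_j(t_n-1).
$$

Put $\delta=\Delta_{j-1,j}$ and $b=20\rho_j\log T$. Since $t_n$ is not exceptional,

$$
\delta\le r_{t_n}\le 2S_j(t_n-1)\le\sqrt{b/n}. \tag{1}
$$

If $N\ge1$, taking $n=N$ gives $N\le b/\delta^2$, which also holds if $N=0$. Hence, on every sample path,

$$
\sum_{n=1}^N r_{t_n}\le\sum_{n=1}^N\sqrt{b/n}\le2\sqrt{bN}\le\frac{2b}{\delta}. \tag{2}
$$

The right-hand side equals $40\rho_j\log T/\Delta_{j-1,j}$. Take expectations and sum over $j$. ∎

**Remark 1 (the additive term).** The series in Lemma 1 is less than $0.01$, so the coefficient $2$ in Theorem 1 can be replaced by $1.01$. It cannot be less than $1$: take $K=2$ and $T=1$, with both experts awake and the initial tie broken in favor of expert $2$.

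**Remark 2 (initialization).** Theorem 1, with coefficient $2$, also holds if each expert starts with one fictitious observation in $[0,1]$, so that $Q_j(0)=1$. Round $1$ is a first play and is set aside anyway. For $t\ge2$, a confidence bound can fail only after $n\ge1$ real observations. Their sum must then deviate from its mean by more than $\sqrt{5(n+1)\log t}-1\ge0.6\sqrt{5n\log t}$. The series in Lemma 1 becomes $2\sum_{t\ge2}t^{-2.6}<1$, and the rest is unchanged.

## 4. UCB-SLG

We now apply the same argument when the losses may depend on the awake set.

**Assumption 2.** The pairs $(A^t,z_t)$ are i.i.d. The awake set takes the values $A_1,\dots,A_p$ with positive probabilities $p_1,\dots,p_p$. Whenever $A^t=A_k$, the feedback graph is a fixed graph $G_k$ on $A_k$ with all self-loops.

Let $\nu_{k,j}=\mathbb E[L(\xi_j,z_t)\mid A^t=A_k]$. For each $k$, fix a comparator $i^*(k)\in A_k$, for instance a minimizer of $\nu_{k,j}$. Write

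$$
\bar\Delta_{k,j}=\nu_{k,j}-\nu_{k,i^*(k)},\qquad B_k=\{j\in A_k:\bar\Delta_{k,j}\le0\}.
$$

With $k_t$ defined by $A^t=A_{k_t}$, the regret is $R_T=\mathbb E\big[\sum_{t\le T}\bar\Delta_{k_t,I_t}\big]$. UCB-SLG uses the selection rule of Section 2, but keeps separate averages and observation counts for each awake set.

A *clique* of $G_k$ is a set of experts each of which reveals the losses of all the others. For a clique $C$, let $\delta_{k,C}$ and $D_{k,C}$ be the smallest and largest values of $\bar\Delta_{k,j}$ over $j\in C\setminus B_k$. Cliques contained in $B_k$ are omitted from the sums below.

**Theorem 2.** *Under Assumption 2, for any covers $\mathcal C_k$ of the sets $A_k$ by cliques of $G_k$,*

$$
R_T(\text{UCB-SLG})\le\sum_{k=1}^p\Bigg(\sum_{C\in\mathcal C_k}\frac{20\log T}{\delta_{k,C}}\min\Big\{2,\frac{D_{k,C}}{\delta_{k,C}}\Big\}+2\sum_{j\in A_k\setminus B_k}\bar\Delta_{k,j}\Bigg).
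$$

**Proof.** We may generate each round as follows. Draw $k_t$. Independently, for each $k$, draw $z_{t,k}$ from the law of $z_t$ given $A^t=A_k$. Then set $z_t=z_{t,k_t}$. In this representation, UCB-SLG is AUER-N run on the experts $(k,j)$, with losses $L(\xi_j,z_{t,k})$ and awake sets $\{k_t\}\times A_{k_t}$. Assumption 1 holds for this instance, so Lemma 1 applies with $r_t=\bar\Delta_{k_t,I_t}$.

Discard the rounds with $r_t\le0$. For each $(k,j)$ with $j\in A_k\setminus B_k$, set aside its first play and its exceptional plays. They cost at most $2\bar\Delta_{k,j}$ in expectation.

Fix $k$ and $C\in\mathcal C_k$, and let $t_1<\dots<t_N$ be the remaining rounds with $k_t=k$ and $I_t\in C$. The expert played at $t_n$ was observed at its own first play and, since $C$ is a clique, at $t_1,\dots,t_{n-1}$. These are $n$ distinct earlier rounds. As in (1), we obtain $\delta\le r_{t_n}\le\sqrt{b/n}$, now with $\delta=\delta_{k,C}$ and $b=20\log T$.

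By (2), these rounds cost at most $2b/\delta$. They also cost at most $ND_{k,C}\le bD_{k,C}/\delta^2$. Sum the smaller of the two bounds over $C$ and $k$. ∎

Counting observations within cliques is due to Caron et al. (2012), and Cortes et al. use it in the same way.

## 5. Lower bound on the regret of UCB-SLG

This section compares Theorem 2 with the inequality that concludes the proof of Theorem 3 in Cortes et al. (2019, Appendix C). In our notation, it reads

$$
R_T(\text{UCB-SLG})\le\sum_{k=1}^p p_k\Bigg(20\sum_{C\in\mathcal C_k}\frac{D_{k,C}}{\delta_{k,C}^2}\log T+4\,|A_k\setminus B_k|\Bigg). \tag{3}
$$

Theorem 2 implies (3) with the weights $p_k$ deleted, and improves the term of any clique with $D_{k,C}>2\delta_{k,C}$. It does not imply (3) itself, which is false in general.

**Proposition 3.** *For every $p$, there is an instance satisfying Assumption 2 on which the right-hand side of (3) equals $20\log T+4$, while*

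$$
\liminf_{T\to\infty}\frac{R_T(\text{UCB-SLG})}{\log T}\ge p .
$$

*Thus (3) fails for $p\ge21$, and multiplying it by an absolute constant does not repair it.*

**Proof.** Let $A_k=\{2k-1,2k\}$ and $p_k=1/p$, and let each graph consist of self-loops only. Odd experts always have loss $0$, even experts always have loss $1$, and $i^*(k)=2k-1$. Every positive gap equals $1$, which gives the stated value of (3).

By the strong law of large numbers, almost surely, for all large $T$, each $A_k$ occurs at least $T/(2p)$ times in the first $T$ rounds. Take such a $T$, and suppose that expert $2k$ is played fewer than $\log T$ times.

Let $t\le T$ be the last play of expert $2k-1$. For large $T$, this expert has at least $T/(3p)$ earlier observations, and in particular $t\ge T/(3p)$. Its lower confidence bound in round $t$ is therefore at least

$$
-\sqrt{15p\log T/T},
$$

which tends to $0$. The lower confidence bound of expert $2k$ in that round is at most

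$$
1-\sqrt{5\log(T/(3p))/\log T},
$$

which tends to $1-\sqrt5<0$. For large $T$, this contradicts the choice of $2k-1$.

Hence, almost surely, $\sum_{t\le T}r_t\ge p\log T$ for all large $T$. Since $r_t\ge0$, Fatou's lemma gives the claim. ∎

The discrepancy arises at one step of the published argument. A pathwise bound $\sum_t\mathbb I\{A^t=A_k,\ E_t\}\le s$, for events $E_t$, yields

$$
\sum_t\mathbb P(E_t\mid A^t=A_k)\le s/p_k .
$$

It does not yield the bound $s$ used there, because the conditioning event changes with $t$. The missing factor $1/p_k$ cancels the weight of the logarithmic term in (3). The guarantee for AUER-N is unaffected.
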